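# Finite-time enclosing control for targets that split and merge: the order-optimal radius for any number of fast teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to factors depending only on $N$, the smallest radius with which $N$ teams of speed-limited followers can keep enclosing more than $N$ planar targets that split and merge. The targets are labelled, have a known speed bound, and can always be covered by $j$ discs of a known radius $r_j$ for each $j$. The followers are single integrators with a common clock. They are $\nu$ times faster than the targets, where $\nu$ exceeds a large absolute constant. The optimal radius is then given by an explicit max–min formula. A distributed controller with continuous inputs attains it in finite time, and no controller improves its order, even if it knows the targets' future motion. For $k$ groups of radius $r$ within a disc of radius $D$, the optimal radius has order $r+D\nu^{-h}$, where $h$ is an explicit staircase function of $N$. If instead the $r_j$ are finite and decay subexponentially, then at any fixed $\nu\ge2$ the optimal radius is $N^{-1/2+o(1)}$, the rate of a rigid grid around the targets' centroid.

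## I. Introduction

A herd or a convoy seldom stays in one piece. It breaks into groups, which travel apart, exchange members and join again. Robots that guard it must decide how to form a ring, and also where each of several rings should be.

For a single target, the ring is centered on the target. Cyclic pursuit [1] and local control laws [2] solve this problem for a moving target. For multiple targets, the usual center is their average position, which the followers estimate from local information. This was done for static targets in [3], and for moving targets with a discontinuous finite-time estimator in [4]. Zhang [5] replaced that estimator by a continuous one with bounded error and allowed arbitrary spacing patterns. High-order sliding modes can also track the average exactly [6].

However, a single ring must be as large as the whole target set, no matter how accurate its center is. Smaller rings require several centers, and those centers must move slowly enough for the followers to keep up. This difficulty is known in mobile facility location. One bounded-speed center can approximate the smallest enclosing disc [7], and two can approximate the best cover by two discs [8]. For $k\ge3$, no $k$ centers of bounded speed approximate the best cover by $k$ discs within any constant factor [9]. Without a speed limit, a factor of two is possible [10]. These results do not say which radius is achievable with a given number of teams and a given speed.

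This paper answers that question. Suppose that the targets can always be covered by $j$ discs of radius $r_j$, and let $\nu$ be the ratio of the two speed limits. The answer is

$$\Phi_N(\nu)=\max_{\substack{b_1,\dots,b_s\ge2\\ N<b_1\cdots b_s\le 2N}}\ \min_{1\le l\le s}\ \frac{r_{b_1+\dots+b_l-l}}{\nu^{\,s-l}},\tag{1}$$

where the maximum is over integer sequences of any length. Under the assumptions of Section III, and with more targets than teams, the contributions are as follows.

1. For $\nu\ge2\cdot10^4$, a distributed estimator and a continuous controller achieve the radius $14\,\Phi_N(\lfloor\nu/1000\rfloor)$ in finite time, with exact spacing in every team.
2. For $\nu\ge1$, no causal controller achieves a radius below $\Phi_N(6\nu)/(12\sqrt N)$. With $24N^2$ in place of $12\sqrt N$, the bound also holds for followers that know the future.
3. The formula is evaluated in two cases. For $k$ groups, it gives every fleet size at which the radius gains another power of $1/\nu$. For finite, subexponentially decaying $r_j$ and fixed $\nu\ge2$, it shows that a rigid grid is optimal up to a factor $N^{o(1)}$.

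Two ingredients have precedents. Hierarchies of nets on moving points are used in [11]. The lower bound iterates the merge-and-split obstruction for three centers [9], in a way that resembles the recursive adversaries for layered graph traversal [12]. The main new step is a rule for keeping reserve teams at each scale whose total size matches the count in the lower bound.

## II. Preliminaries

**Definition 1.** A *profile* is a nonincreasing sequence $r_1,r_2,\dots$ in $(0,\infty]$. A *plan* is a finite sequence of integers $b_1,\dots,b_s\ge2$. Put

$$\sigma_0=0,\qquad \sigma_l=\sum_{i\le l}(b_i-1).$$

The *value* of the plan at $\nu\ge1$ is $\min_{1\le l\le s} r_{\sigma_l}\nu^{l-s}$.

Thus $\Phi_N(\nu)$ is the largest value of a plan whose product lies in $(N,2N]$. The plan $(N+1)$ shows that $\Phi_N(\nu)\ge r_N>0$.

**Lemma 1.** *Every plan with product greater than $N$ has value at most $\Phi_N(\nu)$. Moreover, for $C\ge1$,*

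$$\Phi_N(C\nu)\le\Phi_N(\nu)\le C^{\log_2N}\,\Phi_N(C\nu).$$

*Proof.* While the product exceeds $2N$, lower the last entry by one, and delete it if it becomes $1$. The product stays above $N$ and the value does not decrease. The second claim follows from $2^s\le2N$. ∎

Now fix $\Lambda\ge1$ with $\Phi:=\Phi_N(\Lambda)<\infty$.

**Definition 2.** A positive integer $j$ is *possible at level* $i\ge1$ if $j=1$ or $r_{j-1}>\Phi\Lambda^{i-1}$. For such $j$, the *quota* $Q_i(j)$ is defined by $Q_1(j)=1$ and

$$Q_{i+1}(j)=\max\{(j'-j+1)\,Q_i(j'):\ j'\ge j,\ j'\text{ possible at level }i\}.\tag{2}$$

The possible numbers form an initial segment of $\{1,\dots,N\}$, which does not grow with $i$. Hence (2) is well defined.

The quota is the number of teams reserved for each of $j$ groups at a given scale. If there are $j'$ groups at the next finer scale, one coarse group contains at most $j'-j+1$ of them. This explains (2).

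**Lemma 2.** *The sequence $Q_i(1)$ is nondecreasing and bounded by $N$.*

*Proof.* Monotonicity follows by taking $j'=1$ in (2). Unfolding (2) gives

$$Q_{i+1}(1)=\prod_{u=1}^{i}(j_u-j_{u+1}+1),$$

where $j_1\ge\dots\ge j_{i+1}=1$ and $j_u$ is possible at level $u$. If all factors equal $1$, there is nothing to prove.

Otherwise, let $b_1,\dots,b_s$ be the factors exceeding $1$, occurring at levels $u_1>\dots>u_s$. Then $\sigma_l=j_{u_l}-1$ and $u_l-1\ge s-l$, so $r_{\sigma_l}>\Phi\Lambda^{s-l}$ for every $l$. The value of this plan at $\Lambda$ exceeds $\Phi$. By Lemma 1, its product is at most $N$. ∎

## III. Problem formulation

There are $m$ targets, also called leaders, with positions $\boldsymbol p^t_y\in\mathbb R^2$. There are $n=qN$ followers, arranged in $N$ teams of size $q$, with dynamics

$$\dot{\boldsymbol p}_i=\boldsymbol u_i,\qquad\|\boldsymbol u_i\|\le v.$$

All agents are points, and collisions are not modelled.

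**Assumption 1.** The followers share a clock and communicate over a connected undirected graph.

**Assumption 2.** At each time, the position and label of every leader are observed by some follower. Velocities are not observed.

**Assumption 3.** The leaders' paths are $\beta$-Lipschitz for a known $\beta>0$. We write $\nu=v/\beta$.

**Assumption 4.** There is a known profile such that, for every $j$ and at every time, the leaders can be covered by $j$ discs of radius $r_j$.

The discs in Assumption 4 are unknown and may jump. An entry $r_j=\infty$ imposes no restriction.

As in [5], a spacing pattern consists of a radius $\rho_d$, an angular velocity $w_d>0$, and included angles $\alpha_1,\dots,\alpha_q$ with sum $2\pi$. We require $w_d\rho_d\le v/4$.

***Problem 1:*** Design a distributed causal controller with the following property. For all initial positions and all leader motions allowed by Assumptions 1–4, there is a finite time after which each team rotates in the pattern about its own moving center, and every leader is within $\rho_d$ of some center.

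Here *causal* means that, for given initial positions and observation links, the followers' paths up to time $t$ are determined by the leaders' paths up to time $t$. Let $\rho^*$ be the infimum of the radii $\rho_d$ for which Problem 1 is solvable. If $m\le N$, each leader can have its own team, so the case of interest is $m>N$.

## IV. Continuous multi-center estimator

Throughout this section, fix $\varepsilon>0$ and an integer $\Lambda\ge20$ with $\Phi=\Phi_N(\Lambda)<\infty$.

### A. Common position estimates

Let $\delta=\varepsilon/((n+1)\beta)$. At each multiple of $\delta$, every follower records its observations and passes its newly acquired records to its neighbors. Each record reaches all followers within time $(n-1)\delta$.

Let $\boldsymbol x_y$ be the piecewise linear interpolation of the samples of leader $y$, delayed by $n\delta$. After an initial wait of $n\delta$, all followers know the same paths $\boldsymbol x_y$. These paths are $\beta$-Lipschitz and satisfy $\|\boldsymbol x_y-\boldsymbol p_y^t\|\le\varepsilon$.

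Take the end of the wait as time $0$. Every follower runs the construction below and breaks ties by labels, so all followers obtain the same result. In the rest of this section, distances between leaders refer to the paths $\boldsymbol x_y$ unless stated otherwise.

### B. Nets and stations

For each level $i\ge1$, put

$$R_i=\tfrac{12}{5}(\Phi+\varepsilon)\Lambda^{i-1},\qquad\tau_i=\frac{R_i}{24\beta}.$$

Level $i$ divides time into *cycles* of length $2\tau_i$, each made of two *periods* of length $\tau_i$. In one period, a distance changes by at most $R_i/12$.

At the start of a cycle, the level inherits a set $A$ of leaders with the following property:

> **(P)** The points of $A$ are more than $5R_i/6$ apart, and every leader is within $13R_i/6$ of $A$.

Using the distances at that instant, the level builds three things.

- A set $B\supseteq A$, obtained by adding, while possible, a leader farther than $R_i$ from all those already chosen.
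- A maximal subset $A'\subseteq B$ whose points are more than $R_i$ apart.
- Nearest-point maps $\psi:\{1,\dots,m\}\to B$, $f:B\to A$ and $f':B\to A'$.

The maps $\psi$ and $f'$ move points by at most $R_i$. Hence $A'$ has property (P) one cycle later, and it is passed on to the next cycle. At time $0$, take for $A$ a maximal set of leaders more than $R_i$ apart, so that $A=B=A'$.

The points of $B$ are more than $5R_i/6$ apart, so their true positions are more than $2\Phi\Lambda^{i-1}$ apart. By Assumption 4, $|B|$ is possible at level $i$. So are $|A|$ and $|A'|$.

Each period has a set of *stations* $S$, a map $g:B\to S$, a *net* $X$ and a *previous net* $X^-$:

| Period | $S$ | $g$ | $X^-$ | $X$ |
|---|---|---|---|---|
| first | $A$ | $f$ | $A$ | $B$ |
| second | $A'$ | $f'$ | $B$ | $A'$ |

The *star* of a station $a$ is $g^{-1}(a)$. It contains $a$, which belongs to both $X$ and $X^-$. Put $\varphi=g\circ\psi$. Throughout the cycle, including its endpoints,

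$$\operatorname{dist}(z,g(z))\le\tfrac73R_i\quad(z\in B),\qquad \operatorname{dist}(y,\varphi(y))\le\tfrac{10}3R_i\quad(1\le y\le m).\tag{3}$$

For bookkeeping, place $Q_i(|X|)$ *tokens* on each point of $X$. Likewise, the previous net carries $Q_i(|X^-|)$ tokens on each point. Let $E(a)$ and $E^-(a)$ count the tokens of $X$ and $X^-$ in the star of $a$, and set

$$F(a)=\min\{E(a),E^-(a)\}=\min\{Q_i(|S|),\ |g^{-1}(a)|\,Q_i(|B|)\}.$$

The *loan* $\ell(a)$ is the number of current tokens of level $i-1$ in $\varphi^{-1}(a)$. At level $1$, all loans are zero.

The next lemma will show that no station is asked for more teams than it has.

**Lemma 3.** *Take a period of level $i\ge2$ and a period of level $i-1$ whose cycles start at most $2\tau_i$ apart. Let $B,\psi,g,F$ refer to the upper period, and let $Z$ be the net or the previous net of the lower period. For $z\in B$, let $\Gamma(z)$ be the star of the lower station nearest to $z$ at the start of the lower cycle.*

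*(a) We have $\Gamma(z)\subseteq\psi^{-1}(z)$.*

*(b) Let $1\le j\le|B|$ and $u\ge1$. If $Y\subseteq Z$ is disjoint from $\Gamma(z)$ for at least $j-u$ points $z\in B$, then $Y$ carries at most $uQ_i(j)$ tokens of $Z$.*

*(c) If $Y\subseteq Z$ is disjoint from $\Gamma(z)$ whenever $g(z)\ne a$, then $Y$ carries at most $F(a)$ tokens of $Z$. In particular, $\ell(a)\le F(a)$.*

*Proof.* (a) At the start of the lower cycle, $z$ is within $13R_{i-1}/6$ of the chosen station, and so is every point of that station's star. At the start of the upper cycle, each point of $\Gamma(z)$ is therefore within

$$\tfrac{13}3R_{i-1}+\tfrac16R_i\le\tfrac{23}{60}R_i<\tfrac5{12}R_i$$

of $z$. At that instant the points of $B$ are more than $5R_i/6$ apart, which proves (a).

(b) By (a), the sets $\Gamma(z)$ are disjoint. Each of them meets $Z$. Hence $j':=|Z|\ge j$, and

$$|Y|\le j'-j+u\le u(j'-j+1).$$

Multiply by $Q_{i-1}(j')$ and apply (2).

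(c) Apply (b) with $(j,u)=(|S|,1)$ and with $(j,u)=(|B|,|g^{-1}(a)|)$. By (a), the set $Y=Z\cap\varphi^{-1}(a)$ satisfies the hypothesis, which gives the bound on the loan. ∎

### C. Allocation of teams

Each team in use is assigned to one station of one level, and is marked *ready* or *incoming*. We maintain the following invariant:

> **(I)** Each station $a$ has exactly $F(a)-\ell(a)$ ready teams and $E(a)-F(a)$ incoming teams.

At time $0$, we have $E=F$, and the required numbers are nonnegative by Lemma 3(c). The number of teams at level $i$ is its token count minus that of level $i-1$. For large $i$, the net is a single leader. The sum over all levels therefore telescopes to $\lim_iQ_i(1)$, which is at most $N$ by Lemma 2. Any remaining teams follow leader $1$ and play no further role.

At a time $t>0$, only finitely many levels start a new period. Update them from the highest to the lowest, with two steps for each level. Lemma 3 will be applied to adjacent levels whose cycles contain $t$, possibly as an endpoint, so its timing hypothesis always holds.

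**Step 1: regrouping within level $i$.** Mark all teams of level $i$ ready. Then reassign them so that each station $a$ of the new period has $E^-(a)-\ell(a)$ teams, where the loan is computed with the new map $\varphi$. There are two cases.

*The second period of a cycle begins.* For $z\in B$, let $\ell_z$ be the number of lower tokens in $\psi^{-1}(z)$. Lemma 3(b), with $(j,u)=(|B|,1)$, gives $\ell_z\le Q_i(|B|)$. An old station $a$ holds $\sum_{f(z)=a}(Q_i(|B|)-\ell_z)$ teams. For each $z$, reassign $Q_i(|B|)-\ell_z$ teams from $f(z)$ to $f'(z)$.

*A new cycle begins.* The station set $A$ is unchanged, but the old map $\varphi^-$ is replaced by $\varphi$. For each lower token at a point $y$ with $\varphi^-(y)\ne\varphi(y)$, reassign one team from $\varphi(y)$ to $\varphi^-(y)$.

Distinct teams can be used for all these reassignments. Indeed, for each $z\in A$, Lemma 3(a) applied to both cycles shows that both maps send $\Gamma(z)$ to $z$. By Lemma 3(b), at most $Q_i(|A|)$ lower tokens satisfy $a\in\{\varphi^-(y),\varphi(y)\}$. Station $a$ holds $Q_i(|A|)$ teams minus the number of tokens with $\varphi^-(y)=a$, which is enough.

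By (3), Step 1 changes the station of a team by a distance of at most $7R_i$.

**Step 2: exchange with level $i+1$.** Write $\bar\varphi$, $\bar F$ and $\bar a$ for the objects of level $i+1$. The tokens of $X^-$ are now replaced by those of $X$. In the star of each station $a$, pair $F(a)$ old tokens with $F(a)$ new tokens. Then perform three operations in order.

1. For each unpaired old token at $y$, take a ready team from $g(y)$ and make it a ready team of the upper station $\bar\varphi(y)$.
2. For each pair, with old position $y$ and new position $y'$, such that $\bar\varphi(y)\ne\bar\varphi(y')$, reassign one ready upper team from $\bar\varphi(y')$ to $\bar\varphi(y)$.
3. For each unpaired new token at $y'$, take a ready team from the upper station $\bar\varphi(y')$ and make it an incoming team of $g(y')$.

**Lemma 4.** *Step 2 can be carried out, with distinct teams in operation 2, and it restores (I).*

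*Proof.* Operation 1 takes $E^-(a)-F(a)$ teams from $a$. This is possible because $\ell(a)\le F(a)$, and it leaves $F(a)-\ell(a)$ ready teams there. An upper station $\bar a$ now has

$$\bar F(\bar a)-\#\{\text{pairs with }\bar\varphi(y)=\bar a\}$$

ready teams.

Apply Lemma 3 to levels $i+1$ and $i$. The two tokens of a pair lie in one star. If $y\in\Gamma(z)$, then $y'\in\Gamma(z)$ too, and $\bar\varphi$ sends both to the upper station of $z$. Lemma 3(c), with $Z=X^-$, thus shows that at most $\bar F(\bar a)$ pairs satisfy $\bar a\in\{\bar\varphi(y),\bar\varphi(y')\}$. So $\bar a$ can supply all its teams for operation 2 before it receives any.

After operation 2, the number of ready teams at $\bar a$ is $\bar F(\bar a)$ minus the number of paired new tokens in $\bar\varphi^{-1}(\bar a)$. By Lemma 3(c), with $Z=X$, this suffices for operation 3, which leaves $\bar F(\bar a)$ minus the new loan. Finally, each station $a$ of level $i$ receives $E(a)-F(a)$ incoming teams. ∎

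It remains to turn the assignments into continuous paths.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\Lambda\ge20$ be an integer with $\Phi=\Phi_N(\Lambda)<\infty$, and let $\varepsilon>0$. After the initial wait, all followers can compute the same paths $\boldsymbol c_1,\dots,\boldsymbol c_N$ causally, such that each path is $500\Lambda\beta$-Lipschitz and every leader is always within $13.2(\Phi+\varepsilon)+\varepsilon$ of one of them.*

*Proof.* The center of a team starts at its station and follows that station. Suppose that the updates at time $t$ change the station from $a$ to $a'$. We then set

$$\boldsymbol c(t+\theta\tau)=(1-\theta)\,\boldsymbol x_a(t+\theta\tau)+\theta\,\boldsymbol x_{a'}(t+\theta\tau),\qquad0\le\theta\le1,$$

with $\tau$ chosen below. If $a$ and $a'$ are at distance $d$ at time $t$, the speed of this path is at most $3\beta+d/\tau$.

First suppose that the team takes part in Step 2 of level $i$. It ends up incoming at level $i$ or ready at level $i+1$. Updates of lower levels touch neither kind of team, so it is not reassigned again before $t+\tau_i$. Take $\tau=\tau_i$.

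Before operation 2, this team can have been moved by Step 1 of level $i+1$, or else by Step 1 and operation 1 of level $i$. By (3), either route has length at most $7R_{i+1}$. Operations 2 and 3 add at most $7R_{i+1}$ and $4R_{i+1}$. Thus $d\le18R_{i+1}$, and the speed is at most $(3+432\Lambda)\beta\le500\Lambda\beta$.

Otherwise, the team is moved only by Step 1 of one level $i$, and $d\le7R_i$. It is not reassigned before $t+\tau_{\max\{i-1,1\}}$. Taking $\tau=\tau_{\max\{i-1,1\}}$ respects the same speed bound. In both cases, each transfer ends before the next one begins.

For the covering property, note that $F(a)=1$ and $\ell(a)=0$ at level $1$. Every station $a$ of that level therefore has one ready team, and this team took no part in the latest Step 2.

In a first period, its center is at $a$, and every leader is within $9R_1/4$ of a station. In a second period, its center lies on the segment from $f(z)$ to $a=f'(z)$ for some $z\in B$. That segment has length at most $10R_1/3$, and every leader is within $13R_1/6$ of a station.

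Hence every $\boldsymbol x_y$ is within $11R_1/2=13.2(\Phi+\varepsilon)$ of a center. Passing to the true positions adds $\varepsilon$. ∎

## V. Controller design

Subsection A places the teams around the estimated centers. Subsection B shows that the resulting radius has the optimal order.

### A. Finite-time enclosing controller

Suppose that the followers know common $(v/2)$-Lipschitz center paths, and that every leader stays within $\rho_0<\rho_d$ of some center. Extend the paths constantly to $t<0$. For each center $\boldsymbol c$, put

$$\tilde{\boldsymbol c}(t)=\frac1\eta\int_{t-\eta}^t\boldsymbol c(t')\,dt',\qquad\eta=\frac{\rho_d-\rho_0}{v}.$$

The reference position of follower $i$ in the corresponding team is

$$\boldsymbol p_i^*=\tilde{\boldsymbol c}+\rho_d\,[\cos(w_dt+\vartheta_i),\ \sin(w_dt+\vartheta_i)]^T,$$

where consecutive phases $\vartheta_i$ differ by the desired included angles. With $\boldsymbol e_i=\boldsymbol p_i-\boldsymbol p_i^*$, the controller is

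$$\boldsymbol u_i=\min\Big\{1,\frac t\eta\Big\}\left(\dot{\boldsymbol p}_i^*-\frac v4\,\frac{\boldsymbol e_i}{\max\{\|\boldsymbol e_i\|,\sqrt{\rho_d\|\boldsymbol e_i\|}\}}\right).\tag{4}$$

The last fraction is taken to be zero when $\boldsymbol e_i=0$. The followers rest during the initial wait.

**Theorem 2.** *Given such center paths, the inputs (4) are continuous, satisfy $\|\boldsymbol u_i\|\le v$, and solve Problem 1.*

*Proof.* The derivative $\dot{\tilde{\boldsymbol c}}=(\boldsymbol c(t)-\boldsymbol c(t-\eta))/\eta$ is continuous and has norm at most $v/2$. The rotation and feedback terms are continuous and have norm at most $v/4$ each.

For $t\ge\eta$,

$$\frac d{dt}\|\boldsymbol e_i\|=-\frac v4\min\Big\{1,\sqrt{\|\boldsymbol e_i\|/\rho_d}\Big\}.$$

Hence $\boldsymbol e_i=0$ from time $\eta+(4\|\boldsymbol e_i(\eta)\|+8\rho_d)/v$ on. Finally, $\|\tilde{\boldsymbol c}-\boldsymbol c\|\le v\eta/2<\rho_d-\rho_0$, so every leader is inside some ring. ∎

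### B. Lower bound on the radius

Say that a leader is *$\rho$-guarded* if at least $q$ followers are within distance $\rho$ of it. An enclosed leader is $2\rho_d$-guarded. The next theorem uses only this weaker property, so it also covers followers that change teams or leave the pattern.

**Theorem 3.** *Let $m>N$, $\nu\ge1$ and $0<\rho<\infty$.*

*(a) Suppose that $6\sqrt N\,\rho\le\Phi_N(6\nu)$. For every causal controller, centralized or not, there is a motion satisfying Assumptions 3 and 4 in which some leader fails to be $\rho$-guarded at arbitrarily late times.*

*(b) Suppose that $12N^2\rho\le\Phi_N(6\nu)$. Then a single periodic motion has this property against all $v$-Lipschitz follower paths.*

*Proof.* Fix a plan $b_1,\dots,b_s$ attaining $\Phi_N(6\nu)$. We use $N+1$ leaders, initially at one point. Any further leaders copy the first one and are not counted.

In both motions, a group at depth $l$ has at most $b_l\cdots b_s$ leaders. It splits into at most $b_l$ nonempty subgroups at depth $l+1$, and only one of these is itself split at any time. A group at depth $s+1$ is a single leader.

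Suppose that, while a group at depth $l$ is split, its members stay within $W_l^*$ of the point where it split. The other leaders then occupy at most $\sigma_{l-1}$ points. If no group at depth $l$ is split, all leaders occupy at most $\sigma_{l-1}+1$ points. So $\sigma_{l-1}+1$ discs of radius $W_l^*$ always cover the leaders. Also, there are never more than $\sigma_s+1$ distinct positions. Since the profile is nonincreasing, Assumption 4 holds provided that

$$W_l^*\le r_{\sigma_l}\qquad(1\le l\le s).\tag{5}$$

(a) Define

$$L_s=3\rho,\qquad W_l=\sqrt{b_l}\,L_l,\qquad L_{l-1}=6\nu W_l.$$

A disc of radius $W_l$ contains $b_l$ points at mutual distance at least $L_l$. To see this, take a maximal such set: the discs of radius $L_l$ around its points cover the large disc, and we compare areas.

In stage $l$, the active group sends its subgroups to such points around its position, in time $W_l/\beta$. We claim that at the end of this stage, some subgroup of size $m_l$ has fewer than $qm_l$ followers at distance less than $L_l/2$. That subgroup becomes the active group.

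The open discs in question are disjoint. For $l=1$, the claim follows because there are fewer than $q(N+1)$ followers in total. For $l>1$, consider a follower in one of these discs. At the start of the stage, its distance from the active group was less than

$$L_l/2+W_l+\nu W_l\le L_{l-1}/2.$$

There are fewer than $qm_{l-1}$ such followers, so the claim follows by the pigeonhole principle.

At the end of stage $s$, we have $m_s=1$, and this leader is not $\rho$-guarded. Moreover, we can take

$$W_l^*=\sum_{i\ge l}W_i\le\tfrac65W_l\le\tfrac{18}5\sqrt{2N}\,\rho\,(6\nu)^{s-l}\le6\sqrt N\,\rho\,(6\nu)^{s-l},$$

which gives (5). The leaders then retrace their paths and repeat the procedure indefinitely.

(b) We define a closed *tour* of duration $T_l$ for a group at depth $l$, starting from $T_{s+1}=0$. Write $\xi_l=\beta T_l+\rho$.

The group spreads its subgroups along a line with spacing $L_l$, where $L_s=3\rho$ and $L_l=3\nu b_l\xi_{l+1}$ for $l<s$. The subgroups perform their tours one after another, and then return to the starting point. Allowing for waiting, we may take

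$$\beta T_l=2(b_l-1)L_l+b_l\beta T_{l+1}.$$

We claim that if all members of a group of size $m'$ are $\rho$-guarded throughout its tour, then at least $qm'$ distinct followers come within $\rho$ of its members during that tour. This is clear at depth $s+1$.

For the induction step, note that a subgroup stays within $\beta T_{l+1}/2$ of its starting point during its own tour. A follower counted for two subgroups would have to travel at least

$$L_l-\beta T_{l+1}-2\rho>v\,b_lT_{l+1}$$

within time $b_lT_{l+1}$. This is impossible, so the counts for the subgroups add, and the claim follows.

At depth $1$, guarding all leaders would require $q(N+1)>n$ followers. Some leader is therefore unguarded during every repetition of the tour.

Finally, $\xi_s\le6b_s\rho$ and $\xi_l\le6\nu b_l^2\,\xi_{l+1}$ for $l<s$. We can thus take

$$W_l^*=\xi_l/2\le12N^2\rho\,(6\nu)^{s-l},$$

which gives (5). ∎

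The main result follows by combining the three theorems.

**Theorem 4.** *Let Assumptions 1–4 hold, with $m>N$ and $\nu\ge2\cdot10^4$. Then*

$$\frac{\Phi_N(6\nu)}{12\sqrt N}\ \le\ \rho^*\ \le\ 14\,\Phi_N\big(\lfloor\nu/1000\rfloor\big).\tag{6}$$

*In particular, $c_N\Phi_N(\nu)\le\rho^*\le C_N\Phi_N(\nu)$, with positive constants depending only on $N$. This last statement also holds for followers that know the leaders' entire motion in advance.*

*Proof.* Put $\Lambda=\lfloor\nu/1000\rfloor\ge20$, so that $500\Lambda\beta\le v/2$. If $\Phi_N(\Lambda)$ is infinite, the upper bound is trivial. Otherwise, apply Theorem 1 with $\varepsilon=\Phi_N(\Lambda)/20$, and then apply Theorem 2.

The lower bound is Theorem 3(a) with $\rho=2\rho_d$. For followers that know the future, Theorem 3(b) gives the lower bound $\Phi_N(6\nu)/(24N^2)$. Lemma 1 compares each of these quantities with $\Phi_N(\nu)$. ∎

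With $q=1$, Theorem 3 also gives a lower bound on the sensing range that $N$ followers need merely to keep every leader in view, as Assumption 2 requires.

## VI. Examples

For the smallest fleets, formula (1) gives

$$\Phi_1=r_1,\qquad\Phi_2=r_2,\qquad\Phi_3=\max\{r_3,\ \min\{r_1/\nu,\ r_2\}\}.$$

The speed first matters for three teams, in agreement with [7]–[9].

### A. A bounded number of groups

Suppose that the leaders always form at most $k$ groups of radius $r$, and always fit in some disc of radius $D\ge r$. The profile is $r_j=D$ for $j<k$ and $r_j=r$ for $j\ge k$.

For $h\ge1$, let $M(k,h)$ be the largest product of $h$ positive integers with sum $k+h-1$, and put $M(k,0)=1$. Thus

$$M(k,1)=k,\qquad M(k,2)=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor,\qquad M(k,h)=2^{k-1}\ \text{ for }h\ge k-1.$$

**Corollary 1.** *Under the hypotheses of Theorem 4, if $M(k,h)\le N<M(k,h+1)$, then*

$$\rho^*\asymp r+D\Big(\frac\beta v\Big)^{h}.$$

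*If $N\ge2^{k-1}$, then $r/(12\sqrt N)\le\rho^*\le14r$. The implied constants depend only on $N$.*

*Proof.* By Lemma 1, we may maximize over all plans with product greater than $N$. A plan with $\sigma_s\ge k$ has value at most $r$, and $\Phi_N\ge r_N\ge r$.

A plan with $\sigma_s<k$ has value $D\nu^{1-s}$. The shortest such plan with product greater than $N$ has length $h+1$, and there is none if $N\ge2^{k-1}$. Hence $\Phi_N(\nu)=\max\{r,D\nu^{-h}\}$ in the first case, and $\Phi_N(\nu)=r$ in the second. ∎

For six groups, the result is as follows.

| Teams $N$ | 1–5 | 6–11 | 12–17 | 18–23 | 24–31 | $\ge32$ |
|---|---|---|---|---|---|---|
| Order of $\rho^*$ | $D$ | $r+D/\nu$ | $r+D/\nu^2$ | $r+D/\nu^3$ | $r+D/\nu^4$ | $r$ |

Equivalently, for $1\le h\le k-2$, a radius of order $r$ requires a speed of order $\beta(D/r)^{1/h}$, and that speed suffices. With one team per group and $k\ge3$, the required speed is linear in $D$. For $k\ge4$, it first drops to order $\sqrt D$ at exactly $\lfloor(k+1)^2/4\rfloor$ teams.

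### B. Large fleets

Leaders on a curve of bounded length have $r_j=O(1/j)$. One might therefore expect $N$ teams to achieve a radius of order $1/N$. At any fixed speed ratio, they cannot be guaranteed to do so from this profile.

**Corollary 2.** *Let Assumptions 1–4 hold. Fix $\nu\ge2$ and a profile with $r_1<\infty$ and $\ln r_j=o(j)$. As $N\to\infty$ with $m>N$,*

$$\rho^*=N^{-1/2+o(1)}.$$

*Proof.* Every leader is within $2r_1$ of the leaders' average position. Divide the square of side $4r_1$ centered at the average of the $\boldsymbol x_y$ into $\lfloor\sqrt N\rfloor^2$ equal cells, and put a center in the middle of each cell. These centers have speed at most $\beta\le v/2$. For small $\varepsilon$, Theorem 2 gives $\rho^*\le6r_1/\sqrt N$.

For the lower bound, fix $b\ge2$ and take the plan with $s=\lfloor\log_bN\rfloor+1$ entries equal to $b$. By Lemma 1,

$$\Phi_N(6\nu)\ge r_{sb}\,(6\nu)^{1-s}\ge N^{-\log_b(6\nu)-o(1)}.$$

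Since $b$ is arbitrary, $\Phi_N(6\nu)\ge N^{-o(1)}$. Theorem 3(a) completes the proof. ∎

The grid also shows that the factor $\sqrt N$ in (6) cannot be removed: for a constant finite profile, $\Phi_N=r_1$ while $\rho^*\le6r_1/\sqrt N$.

## VII. Conclusion

For sufficiently fast followers, the smallest radius with which $N$ teams can enclose more than $N$ splitting and merging targets is given by (1), up to factors depending only on $N$. A distributed controller with continuous inputs attains this order in finite time, and knowledge of the future does not improve it. The constants in the upper bound are large and have not been optimized. The present results do not cover collision avoidance or general vehicle dynamics, and they do not give the exact dependence on $N$ for an arbitrary planar profile.
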